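\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dd}{D^*_{\mathrm{del}}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\title{How In-order Delay Scales with Block-wise Feedback\\ in Streaming Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real-time stream must be delivered in order at a rate $\eps$ below capacity, and the source learns the channel outputs once every $d$ slots. We show that for small $\eps$ and every $d$, the least mean delay over all codes is, up to constant factors,
\[
\min\Big\{\frac1{\eps^2},\ \frac1\eps+d+d\log_2\frac{\ln(2+d)}{\ln(2+\eps d)}\Big\}.
\]
The result holds for every nontrivial erasure channel with a fixed alphabet, and for every discrete memoryless channel with positive capacity and positive transition probabilities. Shared randomness is allowed. In two regimes we also find the leading constant. For $\eps=1/d$ the delay is $d\log_2\ln d+O(d)$. For $\eps=d^{\alpha-1}$ with $2^{-k-1}<\alpha<2^{-k}$ and an integer $k\ge1$, it is $(k-\frac12+o(1))d$. The trade-off is thus a staircase, on which each extra block of delay halves the exponent of the redundancy. We prove the corresponding results for feedback with a round-trip time of $d$ slots. The converse covers nonlinear codes, and rests on an anti-concentration inequality related to Talagrand's convolution conjecture.
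\end{abstract}

\section{Introduction}

\subsection{Motivation}
An application that consumes packets in order stalls whenever one old packet is missing. The source can end the stall by sending redundancy. But unless it knows how much the receiver lacks, it sends either too little or too much. The first mistake costs delay and the second costs throughput.

On an erasure channel operated at a gap $\eps$ from capacity, the two extremes are familiar. With immediate feedback, retransmission gives a mean delay of order $1/\eps$. With no feedback, random linear codes give order $1/\eps^2$. Most links lie in between, since their feedback is periodic or late. We would like to know how frequent feedback must be to retain the first behavior, and what the best code can do when it is less frequent.

\subsection{Previous Work}
Joshi, Kochman and Wornell \cite{jkw14,jkw15} asked how feedback every $d$ slots shapes the trade-off between throughput and in-order delay. They measured delay by a tail exponent. They optimized it within classes of linear schemes for $d=2$, $3$ and $\infty$, and conjectured that these classes lose nothing. Playback delay of a real-time source was studied in \cite{yao,jkw12}, and the effect of feedback on fixed-delay error exponents in \cite{sahai}.

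Mean in-order delay has been analyzed for particular protocols. These include feedback-based network coding \cite{ssm}, streaming codes \cite{karzand}, generation-based codes \cite{cloud}, predictive scheduling \cite{garrido} and adaptive causal network coding \cite{cohen}. Selective repeat incurs a delay of order $d\ln d$ when $d$ packets are in flight \cite{ghaderi}. The dynamic program for the best schedule grows combinatorially with $d$ \cite{garrido}. We know of no earlier result that gives the optimal order of the delay jointly in $\eps$ and $d$, even among linear codes.

Several of our tools have precedents. Stopping when the information density crosses a threshold is standard \cite{ppv}, and has been studied for one message with few feedback times \cite{yke,cyk}. Approaching a threshold in stages that deliberately fall short, and the iterated square roots that result, appear in Bartroff's work on multistage sampling of a single process \cite{bartroff}. Lower bounds for such sampling problems do not apply to streaming codes, which may mix old and new packets arbitrarily in every slot.

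We handle this mixing with an anti-concentration inequality, Lemma~\ref{lem:anti}. For the binary symmetric channel it is a form of Talagrand's convolution conjecture \cite{tal}, with a logarithmic loss. Following the Gaussian case \cite{el,lehec}, that conjecture was nearly settled by Chen \cite{chen} and proved by Lu, Guo and Fang \cite{lgf}. Shaposhnikov \cite{shap} gave a martingale proof, and Marsh \cite{marsh} treated finite-state semigroups. We need a version that includes erasures. Our proof of it combines the perturbation idea of \cite{el,chen} with a coordinate-by-coordinate exposure, as also used in \cite{shap}.

\subsection{Our Contributions}
We answer the question of \cite{jkw14} near capacity, for the mean delay of a real-time source rather than for a tail exponent. The results hold for a class of channels that contains the erasure channels and the positive channels (Definition~\ref{def:noisy}).

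Theorem~\ref{thm:order} gives the order of the optimal delay over all codes, for every $d$. It implies that block-wise feedback is as good in order as immediate feedback exactly when $d=O(1/(\eps\ln\ln(1/\eps)))$. It also implies that feedback improves on the order $1/\eps^2$ exactly when $d=o(1/\eps^2)$. Theorem~\ref{thm:stair} gives the leading constant on each step of the staircase.

Theorem~\ref{thm:linear} returns to linear packet codes on the erasure channel, and gives constants independent of the field size. There the bounds are attained by the full-rank codes of \cite{jkw14}, with a transmit index that adapts to the feedback.

\section{Problem Setup}

\subsection{System Model}
The channel $W$ is discrete and memoryless, with $q$ input letters and no unreachable output letter. We write $\log$ for the logarithm to base $q$, so the capacity satisfies $C\le1$. Let $P^*$ be a capacity-achieving input law and $Q$ its output law. We also write $Q$ for products of $Q$. Put
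\[
\imath(x;y)=\log\frac{W(y|x)}{Q(y)} .
\]
It is standard that $Q(y)>0$ for all $y$, and that $\sum_yW(y|x)\imath(x;y)\le C$ for all $x$ \cite{gallager}. Let $B$ be the largest $|\imath(x;y)|$ with $W(y|x)>0$.

\begin{defn}[Uniformly Noisy Channel]\label{def:noisy}
Let $\mathcal Y_0$ be the set of outputs that have positive probability under every input. The channel is uniformly noisy if $C>0$ and $W(\mathcal Y_0|x)$ is positive and does not depend on $x$.
\end{defn}

We assume this throughout. It holds for the erasure channel with success probability $p\in(0,1)$, where $\mathcal Y_0$ is the erasure symbol and $C=p$. It also holds whenever $C>0$ and all transition probabilities are positive.

The packets $s_1,s_2,\dots$ are independent and uniform on the input alphabet, and $s^u=(s_1,\dots,s_u)$. Packet $u$ arrives at time $u/\tau$. The source and the receiver share independent randomness $U$. The input $X_t$ in slot $t$ is any function of $U$, $s^{\lfloor\tau t\rfloor}$ and the outputs fed back so far. These outputs are $Y^{d\lfloor(t-1)/d\rfloor}$ under \emph{block-wise feedback}, and $Y^{t-d}$ under \emph{delayed feedback}.

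\subsection{Throughput and Delay Metrics}
The throughput is $\tau=C-\eps$. We take $0<\eps\le\eps_0$, where $\eps_0\le C/2$ is a small constant depending on the channel. After each slot $t$, the receiver estimates the stream from $(U,Y^t)$.

\begin{defn}[Mean In-order Delay]
The delivery time $T_u$ is the first slot from which the estimate of $s^u$ is correct and stays correct. The mean in-order delay is
\[
D=\limsup_{M\to\infty}\frac1M\sum_{u\le M}\E\,(T_u-u/\tau)^+ .
\]
Its infimum over all codes is $D^*(\eps,d)$ under block-wise feedback and $\Dd(\eps,d)$ under delayed feedback.
\end{defn}

Block-wise feedback always reveals at least $Y^{t-d}$, so $D^*\le\Dd$. On the erasure channel one can demand that the receiver deliver only packets of which it is certain. Theorem~\ref{thm:linear} shows that this does not change the results.

Below, $c$ and $c'$ are positive constants that depend only on the channel and may change from line to line.

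\subsection{The Receiver's Uncertainty}
For any code and times $a<b$, define the random variables
\[
H(u,t)=-\log\Pr(s^u\mid U,Y^t),\qquad
Z(u;a,b)=\log\frac{\Pr(Y_{a+1}^b\mid s^u,U,Y^a)}{Q(Y_{a+1}^b)},
\]
and $G(a,b)=Z(0;a,b)$. Probabilities are evaluated at the realized values. For a linear code on the erasure channel, $H$ is the number of equations about $s^u$ still missing, and $G$ is the number of received packets that are not innovative.

We use three facts, valid for all $z\ge0$:
\begin{align}
H(u,b)&=H(u,a)-Z(u;a,b)+G(a,b),\label{eq:bayes}\\
H(u,a)&\ge u-\tau a,\label{eq:causal}\\
\Pr(T_u\le t)&\le\Pr(H(u,t)<z)+2^{-z}.\label{eq:guess}
\end{align}
The first is Bayes' rule. The second holds because packets that have not arrived are independent of the past. The third holds because a guess with posterior probability at most $q^{-z}$ is right with at most that probability.

If a variable $V$ has law $P$, and $P'$ is another law, Markov's inequality gives $\Pr(P'(V)>q^zP(V))\le q^{-z}$. Applying this given $(U,Y^a)$, and then given also the whole source, yields
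\begin{equation}\label{eq:markov}
\Pr(G(a,b)<-z)\le2^{-z},\qquad
\Pr\Big(Z(u;a,b)>z+\sum_{a<t\le b}\imath(X_t;Y_t)\Big)\le2^{-z}.
\end{equation}

\section{Immediate Feedback}
Even a fully informed source must queue its packets while the channel is worse than average.

\begin{lem}\label{lem:imm}
For every $d\ge1$ we have $D^*(\eps,d)\ge c/\eps$.
\end{lem}
\begin{proof}
Let $n=\lfloor\eps^{-2}\rfloor$. For large $u$ put $b=\lfloor u/\tau+\sqrt n\rfloor$ and $a=b-n$. Since $\eps n\le\sqrt n$, \eqref{eq:causal} gives $H(u,a)\ge Cn-2\sqrt n$. Let $\mathcal E$ be the event $\sum_{a<t\le b}\imath(X_t;Y_t)\le Cn-3\sqrt n$. We first show that $\Pr(\mathcal E)\ge c'$.

Suppose $\imath(x;\cdot)$ has mean $C$ under $W(\cdot|x)$. Then its variance $V_x$ is positive. Otherwise $W(\cdot|x)=q^CQ$ on $\mathcal Y_0$, which contradicts $W(\mathcal Y_0|x)=Q(\mathcal Y_0)>0$. In the slots $(a,b]$, replace each such row of $W$ by
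\[
W(y|x)\big(1-\theta(\imath(x;y)-C)/V_x\big),\qquad\theta=(3+2B)/\sqrt n .
\]
For large $n$ this is a channel, and under it $\imath(x;\cdot)$ has mean at most $C-\theta$ for every $x$. Chebyshev's inequality for martingales now gives $\mathcal E$ probability at least $3/4$. The new joint law has divergence at most $n\theta^2/\min V_x\le c$ from the old one, the minimum being over the replaced rows. By data processing, $\Pr(\mathcal E)\ge c'$ under the old law.

Apply \eqref{eq:bayes}, \eqref{eq:guess} and \eqref{eq:markov} with $z=\sqrt n/3$. We get $\Pr(T_u>b)\ge c'-3\cdot2^{-z}\ge c'/2$ if $\eps_0$ is small. When $T_u>b$, the delay exceeds $\sqrt n$.
\end{proof}

\section{No Feedback}
All our schemes use the following extension of the full-rank codes of \cite{jkw14}.

\begin{defn}[Prefix Tree Code]
For every slot $t$ and every finite string $\sigma$, draw an independent letter $x_t(\sigma)$ from $P^*$. In slot $t$ the source either stays idle, sending a fixed letter, or chooses a transmit index $V[t]\le\tau t$ and sends $x_t(s^{V[t]})$.
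\end{defn}

The next bound is the usual random coding argument for tree codes.

\begin{lem}\label{lem:nofb}
A mean delay of at most $c/\eps^2$ is achievable without feedback.
\end{lem}
\begin{proof}
Divide time into frames of $n=\lceil4/\eps^2\rceil$ slots. Chunk $j$ consists of the packets arriving in frame $j$, of which there are at most $\tau n+1$. In frame $j+1$ take $V[t]=\lfloor\tau jn\rfloor$. Decode by maximum likelihood after each frame, counting ties as errors.

After frame $j+i$, at most $q^{i(\tau n+1)}$ candidates have their first error in chunk $j$. Let $I$ be the sum of $\imath(X_t;Y_t)$ over the last $i$ frames. Given the true inputs and outputs, each of these candidates is at least as likely as the truth with probability at most $q^{-I}$. By Hoeffding's inequality, a first error in chunk $j$ has probability at most
\[
\Pr\big(I<in(C-\eps/2)\big)+q^{-i(\eps n/2-1)}\le2e^{-c'i}.
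\]
Sum over earlier chunks and later frames. Chunk $j$ is then undelivered after frame $j+i$ with probability at most $ce^{-c'i}$. Hence $D\le cn$.
\end{proof}

\section{General Block-wise Feedback}

\subsection{The Optimal Trade-off}
Define
\[
\nu=\nu(\eps,d)=\log_2\frac{\ln(2+d)}{\ln(2+\eps d)} .
\]

\begin{thm}[Order of the Optimal Delay]\label{thm:order}
For every uniformly noisy channel there are $\eps_0,c>0$ such that, for all $0<\eps\le\eps_0$ and all integers $d\ge1$,
\[
\frac1c\le\frac{D^*(\eps,d)}{\min\{\eps^{-2},\ \eps^{-1}+d(1+\nu)\}}\le c .
\]
If $d\le\eps^{-2}$, then moreover $|D^*(\eps,d)-d\nu|\le c(d+1/\eps)$. Both statements also hold for $\Dd$.
\end{thm}

In particular, $D^*(1/d,d)=d\log_2\ln d+O(d)$.

\begin{thm}[The Staircase]\label{thm:stair}
Fix a uniformly noisy channel, an integer $k\ge1$, and $\alpha\in(2^{-k-1},2^{-k})$. Then
\[
\lim_{d\to\infty}\frac{D^*(d^{\alpha-1},d)}{d}=k-\frac12,\qquad
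\lim_{d\to\infty}\frac{\Dd(d^{\alpha-1},d)}{d}=k .
\]
\end{thm}

The mechanism is as follows. A code may waste about $\eps d$ slots per block. Suppose the receiver lacks $K$ symbols of information about a prefix. Until the next feedback arrives, the source can aim at this deficit only to within about $\sqrt K$. If it cannot afford to waste $\sqrt K$ slots, it must fall short and try again. The deficit therefore passes through $d,d^{1/2},d^{1/4},\dots$ until the remaining error is affordable, which takes about $\nu$ blocks.

We first build a scheme that behaves in this way. We then show that no code does better.

\subsection{Multi-round Schemes}
Let $h(K)=\sqrt K\ln K$, which is increasing and concave on $[1,\infty)$. The scheme has an integer parameter $n_0$ and a real parameter $K_*$. Put
\[
n=n_0+d,\qquad\ell=\lceil h(n)\rceil,\qquad w=h(K_*).
\]
For a sufficiently large channel constant $c_0$, we require
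\begin{equation}\label{eq:param}
c_0\le K_*\le n,\qquad c_0w\le\eps n_0 .
\end{equation}
Let $\chi=0$ for block-wise feedback and $\chi=1$ for delayed feedback.

\begin{defn}[Multi-round Scheme]\label{def:scheme}
The source uses a prefix tree code and forms consecutive batches of packets. Batch $j$ ends with packet $M_j$, where $M_0=0$. One batch is \emph{open} at any time. Each earlier batch is \emph{ready}, \emph{waiting} or \emph{finished}.

\begin{enumerate}
\item \emph{Repair slots.} If some batch is ready, slot $t$ goes to the oldest ready batch $j$, and $V[t]=M_j$.

\item \emph{Fresh slots.} Otherwise, suppose the open batch $j$ has had $a-1$ slots. It gets slot $t$, with $V[t]=M_{j-1}+\lceil Ca\rceil+\ell$, provided this is at most $\tau t$. If not, the slot is idle.

\item \emph{Closing.} If $\chi=0$, the open batch closes at the first block end by which it has had at least $n_0$ slots. If $\chi=1$, it closes after its $n_0$th slot. If it has had $N$ slots, its size is $m=\lceil CN\rceil+\ell$. The next batch then opens.

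\item \emph{Target.} Let $I_a$ be the sum of $\imath(X_t;Y_t)$ over the first $a$ slots of a batch. Its target is $\Theta=m+w+\Gamma$, where
\[
\Gamma=\max_{1\le a\le N}(I_a-Ca-\ell+\log_2n)^+ .
\]
Its first deficit is $K_1=\Theta-I_N$, which is at least $w$.

\item \emph{Rounds.} If $K_r>0$, the batch waits until the feedback reveals $K_r$. It is then ready until it has had $N_r$ more slots, where
\[
N_r=\begin{cases}\lceil(K_r-h(K_r))/C\rceil,&K_r>K_*,\\ \lceil(K_r+w)/C\rceil,&K_r\le K_*.\end{cases}
\]
The deficit $K_{r+1}$ is $K_r$ minus the sum of $\imath(X_t;Y_t)$ over these slots. The batch finishes at the end of the first round $R$ with $K_{R+1}\le0$.
\end{enumerate}
\end{defn}

We have $n_0\le N\le n_0+(1-\chi)d$. Each wait is shorter than $d$ slots, and when $\chi=0$ there is no wait before round~1. For $r>R$ we set $N_r=0$ and $K_r=K_{R+1}$.

The schedule need not be signaled. Older batches have priority, so the slots of batches $1,\dots,j$ are determined by their contents, the codebook and the outputs. The receiver can thus run the rules on any \emph{candidate} for these contents. It discards a candidate that meets $\imath=-\infty$. A candidate of \emph{depth} $j$ is \emph{confirmed} once all its $j$ batches have finished. The receiver outputs a confirmed candidate of greatest depth.

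The index $V[t]$ does not depend on the codebook letters of slot $t$. We may therefore generate the true transmission by giving each batch its own i.i.d.\ sequence of pairs $(X,Y)$ with law $P^*\times W$, used in order. Let $\mathcal G_j$ be generated by the sequences of batches $1,\dots,j$. The numbers $N$ and $m$ of batch $j$ are $\mathcal G_{j-1}$-measurable.

\begin{lem}[One Batch]\label{lem:batch}
Let $\gamma_r=2^{-r}\ln n$ and $\psi_r=\exp(\gamma_r+c\sqrt{\gamma_r}+c)$ for a suitable $c$. Let $S=N+\sum_rN_r$ and $\xi=CS-m$. Conditionally on $\mathcal G_{j-1}$, batch $j$ satisfies, for $r\ge1$ and $l\ge0$,
\begin{gather}
\|N_r\|_4\le c\,2^{-r}\ell,\label{eq:Nr}\\
\Pr(R>r+l)\le2^{-l}\psi_r/K_*,\label{eq:R}\\
\E\xi\le cw,\qquad\E\xi^2\le c(n+w^2).\label{eq:xi}
\end{gather}
\end{lem}
\begin{proof}
Put $\Phi(K)=(K+w)\one\{K>0\}$. Hoeffding's maximal inequality gives
\[
\Pr\Big(\max_{a\le N}|I_a-Ca|>z\Big)\le2e^{-z^2/(2B^2n)} .
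\]
Hence $\|\Gamma\|_4\le c$. Since $w\le\ell$, also $\|\Phi(K_1)\|_4\le c\ell$.

Consider one round that takes the deficit from $K>0$ to $K'$, and let $\bar K=\max(K,K_*)$. Then $K'=\pm h(\bar K)+e$, with the plus sign exactly when $K>K_*$. The error $e$ is a centered sum of at most $c\bar K$ bounded independent terms, plus a rounding error of at most $1$. So $|e|\le c\bar K$, and for large $c_0$,
\[
\Pr(|e|\ge h(\bar K))\le2e^{-c'\ln^2\bar K}\le\bar K^{-10}.
\]
Writing $K'_-=\max(-K',0)$, we obtain
\begin{align*}
K>K_*:&\qquad\|\Phi(K')\|_4\le4h(K),\qquad\E(K'_-)^2\le K^{-2};\\
K\le K_*:&\qquad\|\Phi(K')\|_4\le1,\qquad\E(K'_-)^2\le5w^2,\qquad\Pr(K'>0)\le1/K_*.
\end{align*}
In both cases,
\begin{equation}\label{eq:contract}
\|\Phi(K')\|_4\le\Phi(K)/2,\qquad\Pr(K'>0)\le\Phi(K)/K_*.
\end{equation}
Since $N_r\le c\,\Phi(K_r)$, this proves \eqref{eq:Nr}. It also gives $\Pr(R>r+l)\le2^{-l}\E\Phi(K_r)/K_*$.

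For \eqref{eq:R} it remains to show $\E\Phi(K_r)\le\psi_r$. In both cases $\E\Phi(K')\le4h(\Phi(K)+3)$. By Jensen's inequality, $\zeta_r=\ln(\E\Phi(K_r)+3)$ satisfies
\[
\zeta_{r+1}\le\zeta_r/2+\ln\zeta_r+2,\qquad\zeta_1\le\gamma_1+\ln\gamma_1+c .
\]
We claim $\zeta_r\le\gamma_r+c_1(\sqrt{\gamma_r}+1)$ for a large constant $c_1$. This holds for $r=1$. If it holds for $r$, then $\ln\zeta_r\le\ln c_1+2\sqrt{\gamma_r}$. It therefore holds for $r+1$ provided
\[
\ln c_1+2\sqrt{\gamma_r}+2\le c_1\big((2^{-1/2}-\tfrac12)\sqrt{\gamma_r}+\tfrac12\big),
\]
which is true for large $c_1$.

Finally consider the overshoot $\Omega=I_S-\Theta$. Its square is the sum of $(K'_-)^2$ over all rounds. Each round with $K\le K_*$ is the last with probability at least $1/2$, so these rounds contribute at most $10w^2$ to $\E\Omega^2$. Now take the rounds with $K>K_*$ and $K\in(2^i,2^{i+1}]$. Applying \eqref{eq:contract} from the first of them shows that their expected number is at most $c2^i$. They contribute at most $c2^{-i}$. Thus $\E\Omega^2\le cw^2$.

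We have $\xi=(CS-I_S)+w+\Gamma+\Omega$. Here $S$ is a stopping time for the sequence of the batch, and $\E S\le cn$ by \eqref{eq:Nr}. Wald's identities give $\E(CS-I_S)=0$ and $\E(CS-I_S)^2\le cn$. This proves \eqref{eq:xi}.
\end{proof}

\subsection{Proof of Achievability}
The batches compete for slots, and each must be delivered after its predecessors. The next lemma accounts for this, and for decoding errors.

\begin{lem}[Delay of the Scheme]\label{lem:delay}
Assume \eqref{eq:param} and $n_0\ge\eta d$, where $\eta>0$. For every integer $r\ge1$,
\begin{equation}\label{eq:delay}
D\le\Big(r-\frac{1-\chi}2\Big)d+\frac{n_0}2+c_\eta\Big(\frac1\eps+\eps n+\ell^{4/3}+\frac{d\,\psi_r}{K_*}+2^{-w}n\Big),
\end{equation}
where $c_\eta$ depends only on $\eta$ and the channel.
\end{lem}
\begin{proof}
Let $A_j$ be the closing time of batch $j$, with $A_0=0$. Let $F_j$ be the time by which batches $1,\dots,j$ have all finished. We write $R_j,S_j,\xi_j$ for the quantities of batch $j$.

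\emph{Step 1: outstanding repairs.} Let $\rho_j$ be the number of repair slots used by batches $1,\dots,j$ after time $A_{j-1}$. During a fresh slot, every closed unfinished batch is waiting. If batch $j-1-l$ has not completed round $i$ by time $A_{j-1}$, and needs that round, it has therefore waited at least $l\,n_0$ slots. Its first $i$ waits total less than $id$, so $l\le i/\eta$. Hence only the latest $2+i/\eta$ batches can contribute their round $i$ to $\rho_j$. By \eqref{eq:Nr},
\begin{equation}\label{eq:rho}
\|\rho_j\|_4\le\sum_{i\ge1}(2+i/\eta)\,c\,2^{-i}\ell\le c_\eta\ell .
\end{equation}

\emph{Step 2: from closing to finishing.} Suppose batch $j-l$ is unfinished at time $A_j$. Its total waiting time is at most $(R_{j-l}-1+\chi)d$, of which at least $l\,n_0$ has passed. In each further slot until it finishes, it either waits or the slot is counted in $\rho_j$. Thus $F_j\le A_j+(r-1+\chi)d+e_j$, where
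\[
e_j=\rho_j+\sum_{0\le l<j}\big((R_{j-l}-r)d-l\,n_0\big)^+ .
\]
By \eqref{eq:R}, the $l$th term has mean at most $4d\,2^{-\eta l}\psi_r/K_*$. Therefore
\begin{equation}\label{eq:e1}
\E e_j\le c_\eta(\ell+d\,\psi_r/K_*).
\end{equation}

\emph{Step 3: from arrival to closing.} Slot 1 is idle. Let $t$ be the last idle slot up to time $A_j$. Suppose batch $i$ was then open and had used $a$ of its $N$ fresh slots. Since slot $t$ was idle and the later ones were not,
\[
\tau t\le M_{i-1}+Ca+\ell+2,\qquad A_j-t\le N-a+\rho_i+\sum_{i<i'\le j}S_{i'} .
\]
Using $\tau\le C\le1$ and $S_{i'}\ge n_0$, we get
\[
\tau A_j-M_j\le2+\rho_i+\sum_{i<i'\le j}(\xi_{i'}-\eps n_0).
\]
Put $g=\eps n_0/2\ge1$, $\Lambda_0=0$ and $\Lambda_j=(\Lambda_{j-1}+\xi_j-g)^+$. Then $A_j\le M_j/\tau+e'_j$, where
\[
\tau e'_j=2+\Lambda_j+\max_{0\le l<j}(\rho_{j-l}-l).
\]

We bound $\Lambda_j$ by Kingman's argument \cite{kingman}. By \eqref{eq:param} and \eqref{eq:xi}, $\E[\xi_j-g\mid\mathcal G_{j-1}]\le-g/2$, and so
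\[
\E\Lambda_j^2\le\E\Lambda_{j-1}^2-g\,\E\Lambda_{j-1}+c(n+g^2).
\]
Summing over $j$ shows that the long-run average of $\E\Lambda_j$ is at most $c(n/g+g)$.

For $z=\ell^{4/3}$, the maximum in $e'_j$ is at most $z+\sum_l(\rho_{j-l}-z-l)^+$. By \eqref{eq:rho}, its mean is at most $z+c_\eta\ell^4\sum_l(z+l)^{-3}\le c_\eta\ell^{4/3}$. Hence
\begin{equation}\label{eq:e2}
\limsup_{J\to\infty}\frac1J\sum_{j\le J}\E e'_j\le c_\eta(1/\eps+\eps n+\ell^{4/3}).
\end{equation}
Also $M_J\le cnJ$ and $\E\Lambda_J\le\sum_{j\le J}\E|\xi_j|\le cnJ$. So $\E F_J\le cnJ+O(1)$ as $J\to\infty$.

\emph{Step 4: wrong candidates.} Condition on the source, on all outputs, and on the codebook letters indexed by true prefixes. This fixes the $F_j$, and the other letters remain i.i.d. Fix a candidate of depth $j-1$ and condition also on the letters indexed by its prefixes. If it is ever confirmed, this fixes the numbers $N$ and $m$ of its next batch.

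Consider an extension of it to a wrong candidate of depth $j$. Let $a$ be the number of fresh slots of batch $j$ in which this candidate uses a true prefix. There are at most $q^m$ extensions with $a=0$, and at most $q^{m-Ca-\ell}$ for each $a\ge1$.

After its $a$th slot, the batch uses letters on which we have not conditioned. Since $\sum_xP^*(x)q^{\imath(x;y)}=1$ for every $y$, the process $q^{I_{a'}-I_a}$, $a'\ge a$, computed along the candidate, is a nonnegative martingale with mean one. By the definition of $\Theta$, the batch can finish only if $I_{a'}-I_a$ reaches
\begin{equation}\label{eq:levels}
m+w\quad(a=0),\qquad m+w-Ca-\ell+\log_2n\quad(a\ge1).
\end{equation}
By the maximal inequality, the expected number of wrong extensions ever confirmed is at most
\[
q^{-w}(1+nq^{-\log_2n})\le\beta:=2^{1-w}\le\tfrac12 .
\]

Iterate this bound. The expected number of ever-confirmed candidates of depth $j+l$ with an error in the first $j$ batches is at most $\sum_{i\le j}\beta^{j+l-i+1}\le2\beta^{l+1}$. Let $L_j$ be the least $l\ge0$ for which there is none. From time $F_{j+L_j}$ on, the receiver's output has depth at least $j+L_j$, so it is correct on the first $j$ batches.

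Put $e''_j=F_{j+L_j}-F_j$. The bound $\Pr(L_j>l)\le2\beta^{l+1}$ holds given all the $F_i$. Telescoping over $j$ gives
\begin{equation}\label{eq:e3}
\sum_{j\le J}\E e''_j\le\sum_{l\ge0}2\beta^{l+1}\sum_{j\le J}\E(F_{j+l+1}-F_{j+l})\le\sum_{l\ge0}2\beta^{l+1}\E F_{J+l+1}\le c\beta nJ+O(1).
\end{equation}

\emph{Step 5: averaging.} A packet $u$ in batch $j$ has
\[
(T_u-u/\tau)^+\le(r-1+\chi)d+(M_j-u)/\tau+e_j+e'_j+e''_j .
\]
Batch sizes lie between $Cn_0$ and $\bar m=C(n_0+(1-\chi)d)+\ell+1$. The long-run average of $(M_j-u)/\tau$ is thus at most
\[
\frac{\bar m}{2\tau}\le\frac{n_0+(1-\chi)d}2+c(\eps n+\ell).
\]
The first $M$ packets lie in the first $\lceil M/(Cn_0)\rceil$ batches. Each nonnegative term $e_j+e'_j+e''_j$ is counted at most $\bar m\le c_\eta n_0$ times. Now \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3} give \eqref{eq:delay}.
\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:order}]
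By Lemma~\ref{lem:nofb}, it suffices to show $D\le d\nu+c(d+1/\eps)$ for $d\le\eps^{-2}$. Choose $c_2\ge c_0$ so that $c_0h(K)\le K$ for all $K\ge c_2$. Take
\[
n_0=\max(d,\lceil c_2/\eps\rceil),\qquad K_*=\eps n_0,\qquad r=\Big\lceil\log_2\frac{2\ln n}{\ln K_*}\Big\rceil .
\]
Then \eqref{eq:param} holds and we may take $\eta=1$. Since $\gamma_r\le\frac12\ln K_*$, we have $\psi_r\le cK_*$. So \eqref{eq:delay} gives $D\le rd+cn$. Next, $\ln K_*\ge\frac12\ln(2+\eps d)$ and $\ln\ln n\le\ln\ln(2+d)+n/d$. Hence $rd\le d\nu+cn$. Finally, $n\le c(d+1/\eps)$.
\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:stair}]
Fix $\eta>0$ and $\kappa$ with $2^{-k}<\kappa<2\alpha$. Take $n_0=\lceil\eta d\rceil$, $K_*=d^\kappa$ and $r=k$. Since $\kappa<1$ and $w=o(d^\alpha)$, \eqref{eq:param} holds for large $d$. Also $\psi_k=d^{2^{-k}+o(1)}=o(K_*)$ and $w\to\infty$. The last bracket in \eqref{eq:delay} is therefore $o(d)$. Let $d\to\infty$ and then $\eta\to0$.
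\end{proof}

\subsection{Proof of Converse}
By \eqref{eq:bayes}, a code can remove an uncertainty $K$ without waste only if $Z$ lands close to $K$. We show that no input distribution can arrange this without feedback.

\begin{lem}[Anti-concentration]\label{lem:anti}
Let $X^n$ be a random vector of any length and law, sent through the channel without feedback. Let $P$ be the law of the output $Y^n$, and $Z=\log(P(Y^n)/Q(Y^n))$. For all $K\ge2$ and $\Delta\ge0$,
\[
\Pr(|Z-K|\le\Delta)\le c\,\frac{\Delta+\ln K}{\sqrt K}.
\]
\end{lem}
\begin{proof}
By adjusting $c$, we may measure $Z$ in nats and assume that $K$ is large and $\Delta\le\sqrt K$. We construct a sequence $\tilde Y^n$ that has nearly the law of $Y^n$ but a smaller likelihood ratio.

Write the law of $Y_i$ given $Y^{i-1}$ as $P_i=Q(1+v_i)$, and let $\sigma_i^2=\E_Qv_i^2$. As the alphabet is finite and $\E_Qv_i=0$,
\begin{equation}\label{eq:norms}
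\sigma_i\le\max|v_i|\le c\,\E_Qv_i^+\le c\,\sigma_i,\qquad\max|v_i|\le c .
\end{equation}
The law $P_i$ is a mixture of rows of $W$, so $P_i(\mathcal Y_0)=Q(\mathcal Y_0)$. We can therefore choose $y_i^*\in\mathcal Y_0$ with $v_i(y_i^*)\le0$.

Fix a small $\delta>0$. Put $\delta_i=\delta$ if $\sum_{j<i}\sigma_j^2<K/4$, and $\delta_i=0$ otherwise. Using independent randomness, set $\tilde Y_i=y_i^*$ with probability $\delta_iv_i^+(Y_i)/(1+v_i(Y_i))$, and $\tilde Y_i=Y_i$ otherwise. Given $\mathcal F_{i-1}=(Y^{i-1},\tilde Y^{i-1})$, the letter $Y_i$ has law $P_i$, and $\tilde Y_i$ has law
\[
\tilde P_i=P_i-\delta_iQv_i^++a_i\one_{y_i^*},\qquad a_i=\delta_i\E_Qv_i^+ .
\]
Let $\tilde Z=\ln(P(\tilde Y^n)/Q(\tilde Y^n))$.

\emph{The two laws are close.} Given $X^n$ and $\mathcal F_{i-1}$, the letter $Y_i$ has law $W(\cdot|X_i)$. The law of $\tilde Y_i$ is obtained from it by moving at most a fraction $c\delta_i\sigma_i$ of each letter's mass to $y_i^*$. Since $W(y_i^*|X_i)\ge c'$, its $\chi^2$-divergence from $W(\cdot|X_i)$ is at most $c\delta_i^2\sigma_i^2$. Also $\sum_i\delta_i^2\sigma_i^2\le\delta^2(K/4+c)$.

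Because there is no feedback, $Y^n$ given $X^n$ has the product law $\prod_iW(\cdot|X_i)$. By the chain rule and convexity, the law of $(X^n,\tilde Y^n)$ has divergence at most $c\delta^2K$ from that of $(X^n,Y^n)$. Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\Pr(Z\ge K-\Delta)\le\Pr(\tilde Z\ge K-\Delta)+c\delta\sqrt K .
\end{equation}

\emph{The likelihood ratio drops.} Put
\[
r_i=\frac{\tilde P_i(\tilde Y_i)/Q(\tilde Y_i)}{P_i(Y_i)/Q(Y_i)},\qquad b_i=\E_Q\frac{(v_i^+)^2}{1+v_i^+}.
\]
We compute $\E[r_i|\mathcal F_{i-1}]$. The outcomes without a replacement contribute
\[
\sum_y\tilde P_i(y)\Big(1-\frac{\delta_iv_i^+(y)}{1+v_i^+(y)}\Big)=1-a_i+\delta_i^2b_i .
\]
Those with a replacement contribute
\[
\frac{\tilde P_i(y_i^*)}{Q(y_i^*)}\,\delta_i\E_Q\frac{v_i^+}{1+v_i^+}\le(1+ca_i)(a_i-\delta_ib_i).
\]
By \eqref{eq:norms}, $b_i\ge c'\sigma_i^2$ and $a_i\le\delta_i\sigma_i$. So there is a constant $c_3>0$ such that, for small $\delta$,
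\[
\E[r_i|\mathcal F_{i-1}]\le1-\delta_i(1-\delta_i)b_i+ca_i^2\le e^{-c_3\delta_i\sigma_i^2}.
\]

Each of the following three variables is a product of factors with conditional mean at most one, and hence has mean at most one:
\[
\prod_ir_ie^{c_3\delta_i\sigma_i^2},\qquad\frac{P(\tilde Y^n)}{\prod_i\tilde P_i(\tilde Y_i)},\qquad e^{Z-\sum_i\sigma_i^2}.
\]
For the second, factor $P$ by the chain rule. For the third, use $\E[1+v_i(Y_i)|\mathcal F_{i-1}]=1+\sigma_i^2$.

By Markov's inequality, outside an event of probability $2/K+e^{-K/4}$ the first two variables are at most $K$ and the third is at most $e^{K/4}$. Multiplying the first two, we then have
\begin{equation}\label{eq:drop}
\tilde Z\le Z+2\ln K-c_3\sum_i\delta_i\sigma_i^2,\qquad\sum_i\sigma_i^2\ge Z-K/4 .
\end{equation}

Take $\delta=4(2\Delta+3\ln K)/(c_3K)$, which is small for large $K$. Suppose that \eqref{eq:drop} holds and $\tilde Z\ge K-\Delta$. The first inequality gives $Z\ge K/2$. The second gives $\sum_i\sigma_i^2\ge K/4$, so $\sum_i\delta_i\sigma_i^2\ge\delta K/4$. The first now gives $Z>K+\Delta$. With \eqref{eq:tv},
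\[
\Pr(Z\ge K-\Delta)\le\Pr(Z>K+\Delta)+c\delta\sqrt K+2/K+e^{-K/4},
\]
which proves the lemma.
\end{proof}

Next we bound the waste. By the chain rule, $\E G(a,b)=\sum_{a<t\le b}g_t$, where $g_t=\E G(t-1,t)$ is a divergence and so is nonnegative.

\begin{lem}[Waste Budget]\label{lem:waste}
If $D<\infty$, then $\limsup_{T\to\infty}\frac1T\sum_{t\le T}g_t\le\eps$.
\end{lem}
\begin{proof}
Let $s$ denote the whole source. For any $u$,
\[
\E G(0,T)=\sum_{t\le T}\E\,\imath(X_t;Y_t)-I(s;Y^T|U)\le CT-I(s^u;Y^T|U).
\]
Fix a small $\theta>0$. For large $T$, some $u\in[(1-2\theta)\tau T,(1-\theta)\tau T]$ has $\E(T_u-u/\tau)^+\le2(D+1)/\theta$. For this $u$, Markov's inequality gives $\Pr(T_u>T)\to0$. By Fano's inequality, $I(s^u;Y^T|U)\ge(1-2\theta-o(1))\tau T$. Let $\theta\to0$.
\end{proof}

Call an interval $(a,b]$ \emph{blind} if its inputs are functions of $(s,U,Y^a)$. Under block-wise feedback, every interval inside a block is blind. Under delayed feedback, every interval of at most $d$ slots is blind.

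\begin{lem}[One Square Root per Blind Interval]\label{lem:chain}
Let $b,k\ge1$ be integers and $z\ge1$. Suppose that for each packet $u$ in a set $\mathcal U$ there is an integer $t_0=t_0(u)\ge0$ with
\[
u/\tau-2b\le t_0\le(u-z)/\tau ,
\]
such that the intervals $(t_{i-1},t_i]$, where $t_i=t_0+ib$ and $1\le i\le k$, are blind. Then every code with $D<\infty$ satisfies
\[
\limsup_{M\to\infty}\frac1M\sum_{u\in\mathcal U,\,u\le M}\Pr(T_u\le t_k)\le c\Big(\frac{2+\eps b}{z^{2^{-k}}}\Big)^{1/3}.
\]
\end{lem}
\begin{proof}
Let $\omega=2+\eps b$, and define $\mu$ by $4\mu^3\omega=z^{2^{-k}}$. We must prove a bound $c/\mu$, so we may assume $\mu\ge2$. Set
\[
z_i=\frac{z^{2^{-i}}}{4^{k-i+1}\mu^2},\qquad0\le i\le k .
\]
Then $z_0\le z$, $z_k=\mu\omega$, and $\sqrt{z_{i-1}}=2^{k-i}\mu z_i$. It follows that $z_i\ge2^{k-i}\mu\omega$ and $64\le z_{i-1}\le z_i^4$.

Write $H_i=H(u,t_i)$, $Z_i=Z(u;t_{i-1},t_i)$ and $G_i=G(t_{i-1},t_i)$. By \eqref{eq:causal}, $H_0\ge z_0$. So if $H_k<z_k$, there is an $i$ with $H_{i-1}\ge z_{i-1}$ and $0\le H_i<z_i$. By \eqref{eq:bayes}, for this $i$ either $|Z_i-H_{i-1}|\le2z_i$ or $|G_i|>z_i$.

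For the first event, condition on $(s^u,U,Y^{t_{i-1}})$, which fixes $H_{i-1}$. The interval is blind, so its inputs form a random vector sent without feedback. Lemma~\ref{lem:anti} applies to $Z_i$ with $K=H_{i-1}\ge z_{i-1}$. It bounds the probability by
\[
c\,\frac{z_i+\ln z_{i-1}}{\sqrt{z_{i-1}}}\le\frac{c}{2^{k-i}\mu}.
\]

For the second event, \eqref{eq:markov} gives $\E|G_i|\le\E G_i+3$. A given slot lies in $(t_{i-1},t_i]$ for at most $3\tau b+1$ packets $u$. By Lemma~\ref{lem:waste}, the long-run average of $\E|G_i|$ over packets is at most $c\omega$. The average of $\Pr(|G_i|>z_i)$ is therefore at most $c\omega/z_i\le c/(2^{k-i}\mu)$.

Summing over $i$, the average of $\Pr(H_k<z_k)$ is at most $c/\mu$. Now apply \eqref{eq:guess}, noting that $2^{-z_k}\le1/\mu$.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:order}]
It suffices to treat block-wise feedback and codes with $D<\infty$. We ignore the finitely many packets whose $t_0$ below is negative. We prove
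\begin{equation}\label{eq:two}
D\ge c'\min(d,\eps^{-2}),\qquad D\ge d(\nu-c).
\end{equation}
Together with Lemma~\ref{lem:imm}, these give all the lower bounds in the theorem.

For the first, let $b=\lfloor\kappa\min(d,\eps^{-2})\rfloor$ with $\kappa$ a small constant. If $b$ is below a large constant $b_0$, Lemma~\ref{lem:imm} suffices. Otherwise use Lemma~\ref{lem:chain} with $k=1$, $z=\tau b/2$ and $t_0=\lfloor u/\tau-b/2\rfloor$. The interval $(t_0,t_1]$ lies inside a block for all but a fraction $c\kappa$ of the packets. The bound of the lemma is at most $c(b_0^{-1/2}+\sqrt\kappa)^{1/3}$. For small $\kappa$ and large $b_0$, the average of $\Pr(T_u>t_1)$ is thus at least $1/2$. On this event the delay is at least $b/2$, so $D\ge b/4$.

For the second, we may assume $\tau d\ge2$, since otherwise $\nu\le c$. Take $b=d$, $z=\tau d$ and $t_0=d(\lfloor u/(\tau d)\rfloor-1)$. Let $k^*$ be the largest $k\ge1$ with $z^{2^{-k}}\ge(2+\eps d)^2$, or $0$ if there is none. Then $k^*\ge\nu-c$. For $1\le k\le k^*$, the bound of Lemma~\ref{lem:chain} is at most $c\,2^{-2^{k^*-k}/3}$. These bounds sum to at most a constant. Since
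\[
(T_u-u/\tau)^+\ge d\sum_{k=1}^{k^*}\one\{T_u>t_0+kd\}-2d,
\]
we get $D\ge d(k^*-c)$. This proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:stair}]
Fix $\theta\in(0,1)$, and take $b=d$ and $z=\theta\tau d$. Since $\alpha<2^{-k}$, the bound of Lemma~\ref{lem:chain} tends to zero as $d\to\infty$.

Under block-wise feedback, take $t_0=d\lfloor u/(\tau d)\rfloor$ and let $f=(u/\tau-t_0)/d$. Within each block, the offsets $f$ are spaced $1/(\tau d)$ apart in $[0,1)$. Let $\mathcal U$ consist of the packets with $f\ge\theta$. If $T_u>t_k$, the delay is at least $(k-f)d$. Therefore
\[
\liminf_{d\to\infty}D^*/d\ge\int_\theta^1(k-f)\,\mathrm df .
\]
Under delayed feedback, take $t_0=\lfloor u/\tau-\theta d\rfloor$ for every packet. This gives $\liminf\Dd/d\ge k-\theta$. Let $\theta\to0$ in both bounds.
\end{proof}

\subsection{Linear Codes on the Packet Erasure Channel}
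Let the packets be elements of $\mathbb F_q$. A code is \emph{linear} if each $X_t$ is an $\mathbb F_q$-linear combination of the packets that have arrived, with coefficients determined by $U$ and the erasure pattern fed back.

\begin{thm}[Linear Codes]\label{thm:linear}
Consider the erasure channel over $\mathbb F_q$ with success probability $p\in(0,1)$. Theorems~\ref{thm:order} and~\ref{thm:stair} remain true if only linear codes are allowed and $T_u$ is the first time at which $(U,Y^t)$ determines $s^u$. In this setting, $\eps_0$ and $c$ depend on $p$ but not on $q$.
\end{thm}

Here $\imath$ equals $1$ in a successful slot and $0$ in an erased one. So $C=p$, $B=1$ and $V_x=p(1-p)$ for every $q$.

\begin{proof}[Proof of Achievability]
In slot $t$ send a uniformly random linear combination of $s_1,\dots,s_{V[t]}$, and send $0$ when idle. The schedule of Definition~\ref{def:scheme} is now a function of the erasure pattern. Only the bounds on wrong candidates need to be checked.

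Condition on the source and the erasure pattern. Consider the successful slots whose transmit index reaches the first wrong packet of a candidate. The candidate is consistent with each of them independently with probability $1/q$. This gives the bound $q^{-I}$ in Lemma~\ref{lem:nofb}.

In Step~4 of Lemma~\ref{lem:delay}, the batch containing the first error supplies at least as many such slots as \eqref{eq:levels} states. Every later batch of size $m$ supplies at least $m+w$. Counting candidates as before gives the same bound $2\beta^{l+1}$.

In both schemes we have excluded all consistent wrong candidates, so the receiver is certain of what it delivers. No constant in these arguments depends on $q$.
\end{proof}

\begin{proof}[Proof of Converse]
Requiring certainty can only increase the delivery times. The converse depends on $q$ only through Lemma~\ref{lem:anti}, so we reprove that lemma for linear codes.

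Given $(s^u,U,Y^a)$, the inputs of a blind interval $(a,b]$ are uniform on an affine subspace. Hence $Z$ is the number of successful slots in the interval whose input is determined by its earlier successful inputs.

Go through the slots in order. Reveal whether a slot was erased only if its input is not determined by the successful inputs revealed so far. The skipped slots add nothing to the span, so $Z$ is the number of successes among them. Their erasures remain independent of all that was revealed. Thus $Z$ is a mixture of binomial variables with parameter $p$, and
\[
\Pr(Z=j)\le\sup_{N\ge j}\binom Njp^j(1-p)^{N-j}\le\frac{c}{\sqrt{j+1}},
\]
with $c$ depending only on $p$. Summing over $|j-K|\le\Delta$, for $\Delta\le\sqrt K$, gives the lemma.
\end{proof}

\section{Concluding Remarks}
For uniformly noisy channels near capacity, we have found the order of the least mean in-order delay at every feedback period. One principle governs the intermediate regime. Between two feedback reports, a code that wastes little capacity can reduce the receiver's uncertainty about a prefix to about its square root, and no further. On the erasure channel, full-rank codes suffice to match this, provided the transmit index returns to old batches with shrinking amounts of redundancy.

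Three questions remain open. At the edges $\alpha=2^{-k}$ of the staircase, and when the term $1/\eps$ dominates, we have not determined the leading constant. For general codes our constants depend on the alphabet, so the converse does not cover codes that split packets whose size grows with $d$. Finally, we assumed noiseless feedback, and we do not know whether the staircase survives when reports can be lost.

\end{document}
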